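# Prediction with Limited Advice and the Cost of Recovering the Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with limited advice when the advice vectors of the $N$ experts belong to a known finite class $\mathcal C\subseteq[0,1]^N$. The player follows one expert per round under the absolute loss with binary outcomes. It queries experts one at a time and may spread its budget freely over the $T$ rounds. For every class, horizon and budget, we determine the minimax regret against an oblivious adversary up to factors polylogarithmic in $N$. The price of limited advice is governed by how well a *single* advice vector can be recovered from $n$ queries, in mean square and in the maximum norm. For non-degenerate binary advice and an average of $M\ge2$ queries per round, the rate is
$$\min\Big\{T,\ \sqrt T+\sqrt{dT/M}+Q/M\Big\},$$
where $d$ is the VC dimension of $\mathcal C$ and $Q$ is its randomized membership query complexity. We obtain the corresponding rate for paid observations. Finally, for a fixed finite advice alphabet and any loss that separates its values, sub-polynomial advice can give regret sub-polynomial in $N$ if and only if sub-polynomially many queries determine the advice of all the experts. Our results concern queries, not computation time.

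## 1. Introduction

We study how much expert advice is needed in order to compete with the best expert. Seldin et al. (2014) showed that querying $M$ of $N$ experts per round gives regret of order $\sqrt{NT/M}$, up to logarithmic factors. When each observation costs $c$, the corresponding order is $(cN)^{1/3}T^{2/3}+\sqrt T$. Both rates are polynomial in $N$, so they say little about the very large expert classes for which saving advice matters most. Seldin et al. therefore asked whether assumptions on the loss or on the experts allow both the advice and the regret to be sub-polynomial in $N$.

We describe an assumption on the experts by the set $\mathcal C$ of advice vectors that can occur. If the experts are functions $h_1,\dots,h_N$ of an input $x$, then $\mathcal C$ is the set of vectors $(h_1(x),\dots,h_N(x))$.

There is one obvious way to exploit $\mathcal C$: query a few experts and deduce what all the others would have said. This appears wasteful. The player only needs to find one good expert, and it can combine evidence from many rounds.

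We show that, up to logarithmic factors, nothing better is possible. A strategy with small regret implies a procedure that recovers a single advice vector from few queries. In the other direction, recovery procedures of increasing accuracy can be combined into a strategy with matching regret, provided the budget can be moved between rounds. Together these statements give the minimax regret of every finite class under the absolute loss, in both games of Seldin et al. Their two rates are the case $\mathcal C=\{0,1\}^N$.

The formula also separates two roles that $N$ plays in the unstructured problem. For binary advice, the coefficient of $\sqrt{T/M}$ is set by the VC dimension of $\mathcal C$. The number of queries needed before learning starts is set by the complexity of exact learning with membership queries.

### 1.1. Related Work

Limited advice has been studied with bandit feedback (Kale, 2014), unequal costs (Amin et al., 2015) and easy data (Thune & Seldin, 2018). For exp-concave losses, Saad & Blanchard (2023) obtain regret $O((N/M)\ln N)$ and show that $\Omega(N/M)$ is necessary. Shamir (2014) extends the lower bound to players that retain any few bits of each loss vector. These works place no restriction on the advice vectors, and their worst-case bounds are polynomial in $N$.

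Two results for particular structures anticipate parts of our upper bound. For $s$-sparse losses, Bubeck et al. (2018) obtain bandit regret of order $\sqrt{sT}+N$, up to logarithms. For losses with a tree-shaped similarity structure, Eldowa et al. (2026) use additional observations at a randomly drawn level of the tree.

Very general games can be analyzed through the information ratio or the decision-estimation coefficient (Lattimore & György, 2021; Foster et al., 2022; Chen & Rakhlin, 2025). These bound the regret by a variational quantity over distributions on the class, which must then be evaluated. For noisy adversarial bandits, Hanneke & Wang (2026) characterize when sublinear regret is possible. Our contribution is to identify the rate, for every finite advice class, with the query complexity of a noiseless problem about one vector. For binary advice this is the classical problem of Angluin (1988).

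Our estimator is a randomized multilevel Monte Carlo estimator (Heinrich, 1998; Giles, 2008; Rhee & Glynn, 2015). The lower bound constructs a prior on which no query procedure makes quick progress. This idea is related to the hard-core lemma of Impagliazzo (1995), and to the hard distributions of Ben-David & Blais (2020), which compare Hellinger distance with expected query cost. Here one prior has to hide many alternatives at once, and we obtain it from a potential function.

## 2. Main Results

Section 2.1 defines the game and gives matching bounds for limited advice. Section 2.2 treats paid observations, and Section 2.3 treats sub-polynomial advice. The main proofs are in Section 3, and the technical ones are in the appendix.

### 2.1. Prediction with Limited Advice

Let $N\ge2$ and $L=\lceil\log_2N\rceil+1$. The player knows the horizon $T$ and a non-empty finite class $\mathcal C\subseteq[0,1]^N$. No bound depends on $|\mathcal C|$, so advice of any finite precision is covered. An oblivious adversary fixes advice vectors $\xi_t\in\mathcal C$ and outcomes $y_t\in\{0,1\}$.

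> **Prediction Game with Advice Class $\mathcal C$**
>
> For $t=1,\dots,T$:
> 1. The player picks an expert $H_t$.
> 2. The outcome $y_t$ is revealed and the player suffers the loss $|\xi_t(H_t)-y_t|$, which it does not automatically observe.
> 3. The player queries any number of coordinates of $\xi_t$, one at a time.

The regret is
$$R_T=\mathbb E\sum_{t=1}^T|\xi_t(H_t)-y_t|-\min_h\sum_{t=1}^T|\xi_t(h)-y_t|.$$
Allowing queries after the outcome strengthens our lower bound. The queries of our algorithm in round $t$ do not depend on $y_t$, so they can also be made before it is revealed.

Since $|x-y|=y+(1-2y)x$, the regret depends on an advice vector $\xi$ only through the *relative advice*
$$f(h)=\xi(h)-\xi(1).$$
Let $\Delta=\max_{\xi\in\mathcal C}\|f\|_\infty$. For a distribution $q$ on the experts, write $\|f\|_q^2=\sum_hq(h)f(h)^2$.

For a seminorm $\|\cdot\|$, let $e(n,\|\cdot\|)$ be the smallest $r$ with the following property. Some randomized procedure makes *fewer than* $n$ sequential queries and, for every $\xi\in\mathcal C$, outputs $\hat f$ with $\|\hat f-f\|\le r$ with probability at least $3/4$. The *recovery errors* of $\mathcal C$ are
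$$e_\infty(n)=e(n,\|\cdot\|_\infty),\qquad e_2(n)=\sup_q\,e(n,\|\cdot\|_q).$$
For an integer budget $B\ge1$, define
$$\Phi(B)=\max_{1\le n\le B}\ \max\Big\{\sqrt{\tfrac nB}\;e_2(n),\ \ \tfrac nB\;e_\infty(n)\Big\}.\tag{1}$$

Algorithm 1 runs exponential weights on estimates of the relative advice. It starts from the vector $F_0$ whose coordinate $h$ is the midpoint of the range of $f(h)$ over $\mathcal C$. It then adds corrections $G_j$, constructed in Lemma 8. Roughly, $G_j$ is the difference between recoveries from $2^j$ and from $2^{j-1}$ queries. Expensive corrections are computed rarely.

> **Algorithm 1** Multilevel prediction with budget $B$.
>
> Let $k=32L+1$ and $m_j=3k2^j$. Let $J$ be the largest $j\in\{1,\dots,L+1\}$ with $m_j\le B/(8L)$, or $0$ if there is none. Let $p_j=\min\{1,\,B/(8(L+1)Tm_j)\}$. The rate $\eta$ is set in Section 3.1.
>
> For $t=1,\dots,T$:
> 1. Draw $H_t$ from $q_t(h)\propto\exp\big(-\eta\sum_{s<t}(1-2y_s)\tilde f_s(h)\big)$.
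> 2. Draw independent $I_{t,j}\sim\mathrm{Bernoulli}(p_j)$ for $1\le j\le J$.
> 3. If $\sum_{s<t}\sum_jI_{s,j}m_j>B/2$, make no queries and set $\tilde f_t=F_0$.
> 4. Otherwise, for each $j$ with $I_{t,j}=1$, run $G_j$ independently on $\xi_t$ with $q=q_t$. Set $\tilde f_t=F_0+\sum_{j=1}^J\frac{I_{t,j}}{p_j}G_j$.

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal.

**Theorem 1.** *For every $\mathcal C$, $T$ and $B\ge1$, Algorithm 1 makes at most $B$ queries in total and satisfies*
$$R_T=O\big(L^2\Delta\sqrt T+L^4\,T\,\Phi(B)\big).$$

Our main result is the converse: learning implies recovery.

**Theorem 2.** *Suppose that a player has $R_T\le\varepsilon T$ on every sequence. Suppose also that it makes at most $B\ge1$ queries in expectation whenever the advice is i.i.d. and the outcomes are fair coins independent of it. Then for $1\le n\le B$,*
$$e_\infty(n)\le2^{17}L\,\varepsilon\,\frac Bn,\qquad e_2(n)\le2^{13}\,\varepsilon\sqrt{\frac{LB}n}.$$
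*In particular, $\varepsilon\ge2^{-17}\Phi(B)/L$. Moreover, $\varepsilon T\ge\Delta\sqrt{T/8}$.*

We write $X\approx Y$ if $X=\Omega(Y/L)$ and $X=O(L^4Y)$. In *prediction with limited advice with average budget $M$*, the player must query $H_t$ on every round and may make $MT$ queries in total. A total budget is also what the lower bound of Seldin et al. (2014, Theorem 2) allows.

Let $Q$ be the smallest number of queries with which a randomized procedure identifies every $\xi\in\mathcal C$ with probability at least $3/4$. For binary advice, let $d$ be the VC dimension of $\mathcal C$, that is, the largest number of experts on which all patterns of advice occur.

**Corollary 3.** *For every integer $M\ge2$, the minimax regret with average budget $M$ satisfies*
$$\inf\sup R_T\approx\Delta\sqrt T+T\,\Phi(MT).$$
*If $\mathcal C\subseteq\{0,1\}^N$ and $|\mathcal C|\ge3$, then*
$$\inf\sup R_T\approx\min\Big\{T,\ \sqrt T+\sqrt{dT/M}+Q/M\Big\}.$$

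The table gives three examples. Rates are capped at $T$, and logarithms are omitted from the last column.

| Advice | $d$ | $Q$ | Regret |
|---|---|---|---|
| Unrestricted | $N$ | $N$ | $\sqrt T+\sqrt{NT/M}$ |
| At most $s\ge1$ experts predict 1 | $s$ | $\Theta(N)$ | $\sqrt T+\sqrt{sT/M}+N/M$ |
| $r$ thresholds on each of $p$ features | $p$ | $\Theta(p\ln(r+1))$ | $\sqrt T+\sqrt{pT/M}$ |

Real-valued advice produces other exponents. If $e_\infty(n)$ is of order $n^{-b}$ for $n\le B$, then $\Phi(B)$ is of order $B^{-\min\{b,1/2\}}$.

Theorem 2 also applies under a fixed cap of $M$ queries on each round. The upper bound needs the freedom to move queries between rounds, and Proposition 13 shows that it can fail without it.

Finally, if $y_t=0$ on all rounds, the advice is the loss. Theorem 1 therefore holds for every finite class of loss vectors. Theorem 2 holds for such a class whenever it is closed under $\xi\mapsto\mathbf 1-\xi$, since a player for that loss game is then also a player for ours.

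### 2.2. Paid Observations

Now there is no budget, each query costs $c>0$, and $H_t$ need not be queried. Let $R_T^c$ be $R_T$ plus $c$ times the expected number of queries. Put $\Phi(0)=\Phi(1)$.

**Theorem 4.** *For every $\mathcal C$, $T$ and $c$,*
$$\inf\sup R_T^c\approx\Delta\sqrt T+\min_{B=0,1,2,\dots}\{T\,\Phi(B)+cB\}.$$
*If $\mathcal C\subseteq\{0,1\}^N$ and $|\mathcal C|\ge3$, then*
$$\inf\sup R_T^c\approx\min\Big\{T,\ \sqrt T+(cd)^{1/3}T^{2/3}+\sqrt{cQT}\Big\}.$$

### 2.3. Sub-Polynomial Advice

Consider a sequence of classes indexed by $N$. Factors written $N^{o(1)}$ do not depend on $T$ or $n$.

**Corollary 5.** *Fix $a\in(0,1/2]$. Regret $N^{o(1)}T^{1-a}$ is achievable for all $T$ with average budget $M=N^{o(1)}$ if and only if $e_\infty(n)\le N^{o(1)}n^{-a}$ for all $n$. In that case $M=2$ suffices.*

One might hope to avoid recovery by using a curved loss, or by combining the advice instead of following one expert. For finite alphabets we rule this out.

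Let the advice take values in a set $\mathcal A$ of $K\ge2$ actions, so that $\mathcal C\subseteq\mathcal A^N$. The action and outcome spaces are arbitrary. For $g\in(0,1]$, call a loss $\ell$ with values in $[0,1]$ *$g$-separating* if there are outcomes $(y_u)_{u\in\mathcal A}$ such that
$$\ell(u,y_u)=0,\qquad\ell(x,y_u)+\ell(x,y_v)\ge g\quad\text{for all actions }x\text{ and all }u\ne v.$$
The zero-one loss is separating, as are the absolute and square losses on $[0,1]$. In the *unrestricted game*, the player makes queries, plays any action, sees the outcome, and may make further queries.

**Theorem 6.** *Let the loss be $g$-separating. If, for some $T$, a player in the unrestricted game makes at most $B\ge1$ queries and has regret at most $gT/8$ on every sequence, then*
$$Q\le2^{14}K^2g^{-3}B\ln(1+16NK^2).$$
*Conversely, a deterministic procedure identifies every $\xi\in\mathcal C$ with $O(Q^2\ln K)$ queries. With that many queries on each round, any full-information algorithm can be run.*

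For a fixed alphabet and a fixed separating loss, this settles the question of Seldin et al. for sequential queries, under either a per-round cap or an average budget. Suppose that $N^{o(1)}$ queries per round give regret $N^{o(1)}T^{1-a}$ for some $a>0$. Then the regret is at most $gT/8$ at some horizon $T=N^{o(1)}$, and so $Q=N^{o(1)}$. Conversely, if $Q=N^{o(1)}$, then $N^{o(1)}$ queries per round give regret $O(\sqrt{T\ln N})$. The same equivalence holds with "polylogarithmic" in place of "sub-polynomial".

## 3. Proofs

Let $D\le2\Delta$ be the largest length of the range of a coordinate $f(h)$ over $\mathcal C$. The recovery errors are non-increasing, vanish for $n>N$, and satisfy $e_2\le e_\infty$. Also,
$$e_2(1)=e_\infty(1)=D/2.\tag{2}$$
The output $F_0$ gives the upper bound in (2). For the lower bound, let $q$ be a point mass on a coordinate of range $D$. A procedure without queries must, with positive probability, succeed for both ends of that range at once.

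We use the standard second-order bound for exponential weights, which follows from $e^{-x}\le1-x+x^2$ for $x\ge-1$ (see Cesa-Bianchi & Lugosi, 2006).

**Lemma 7.** *If $\eta\|z_t\|_\infty\le1$ and $q_t(h)\propto\exp(-\eta\sum_{s<t}z_s(h))$, then for all $h$,*
$$\sum_t\big(\langle q_t,z_t\rangle-z_t(h)\big)\le\frac{\ln N}\eta+\eta\sum_t\|z_t\|_{q_t}^2.$$

The next lemma is proved in Appendix A. We abbreviate $\Phi=\Phi(B)$.

**Lemma 8.** *For every $q$ there are randomized procedures $G_1,\dots,G_{L+1}$, where $G_j$ makes at most $m_j$ queries, with the following properties for every $\xi\in\mathcal C$.*

*(a) Always $\|G_j\|_\infty\le D$. If $2^j\le B$, then always*
$$\|G_j\|_\infty\le8B\Phi/2^j,\qquad\|G_j\|_q^2\le72B\Phi^2/2^j.$$

*(b) The residuals $r_j=f-F_0-\sum_{i\le j}\mathbb EG_i$ satisfy $r_{L+1}=0$ and*
$$\|r_j\|_\infty\le2e_\infty(2^j)+2^{-L}e_\infty(1)\qquad(0\le j\le L).$$

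### 3.1. Proof of Theorem 1

Assume $\Delta>0$, since otherwise the regret is zero. Note that $2^J\le B$. Call a round *stopped* if step 3 of the algorithm applies. This is determined by the earlier rounds. One round uses at most $\sum_{j\le J}m_j\le B/2$ queries, so the total is at most $B$.

**Stopped rounds.** These occur only if $J\ge1$ and $S=\sum_{t,j}I_{t,j}m_j$ exceeds $B/2$. The terms of $S$ are independent and lie in $[0,m_J]$, and $\mathbb ES\le B/8$. With $x=B/m_J\ge8L$, Chernoff's bound gives
$$\mathbb P(S>B/2)\le\exp\big((e-1)x/8-x/2\big)\le e^{-x/4}.$$
By (1) and (2), $D\le2B\Phi\le12kx2^L\Phi$. Since $x2^Le^{-x/4}\le xe^{-x/8}\le3$, we obtain
$$D\,\mathbb P(S>B/2)\le36k\Phi.\tag{3}$$

**Bias.** Let $\mathbb E_t$ denote expectation given the earlier rounds, and let $\beta_t=\|\mathbb E_t\tilde f_t-f_t\|_\infty$. In a stopped round, $\beta_t\le D$. In any other round, $\beta_t=\|r_J\|_\infty$, which is zero if $J=L+1$. If $J\le L$, maximality of $J$ gives $B/2^J<48kL$, so
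$$\|r_J\|_\infty\le3B\Phi/2^J\le144kL\Phi.$$
Together with (3), this yields $\mathbb E\beta_t=O(L^2\Phi)$. Lemma 8 and (2) also give $\beta_t\le3\Delta$ in every round.

**Range and variance.** We have $1/p_j\le1+24k(L+1)T2^j/B$. By Lemma 8(a),
$$\frac{\|G_j\|_\infty}{p_j}=O(\Delta+L^2T\Phi),\qquad\frac{\|G_j\|_{q_t}^2}{p_j}=O(\Delta^2+L^2T\Phi^2).$$
There are at most $L+1$ levels. They are conditionally independent, so their variances add, and $\|\mathbb E_t\tilde f_t\|_\infty\le4\Delta$. Hence $\|\tilde f_t\|_\infty\le\rho$ and $\mathbb E_t\|\tilde f_t\|_{q_t}^2\le\sigma^2$ for fixed numbers
$$\rho=O(L\Delta+L^3T\Phi),\qquad\sigma^2=O(L\Delta^2+L^3T\Phi^2).$$

**Regret.** Take $\eta=\min\{1/\rho,\sqrt{\ln N/(T\sigma^2)}\}$. Apply Lemma 7 to $z_t=(1-2y_t)\tilde f_t$ and the best expert, and take expectations. Replacing $\mathbb E_t\tilde f_t$ by $f_t$ costs at most $2\beta_t$ in round $t$. Therefore
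$$R_T\le\rho\ln N+2\sigma\sqrt{T\ln N}+2\sum_t\mathbb E\beta_t=O\big(L^2\Delta\sqrt T+L^4T\Phi\big).\qquad\square$$

### 3.2. Hard Priors

A *tree* is a deterministic sequential query procedure that never repeats a query. There are finitely many trees on $\mathcal C$. For a prior $\nu$ on $\mathcal C$ and a tree $A$, we write:

- $|A|_\nu$ for the expected number of queries;
- $A[\nu]$ for the law of the leaf that is reached;
- $\nu_A$ for the random posterior at that leaf.

Leaves of probability zero are ignored. The first lemma says that a potential can be driven down cheaply, unless there is a prior on which every tree makes slow relative progress.

**Lemma 9.** *Let $\Psi$ be a non-negative function of priors, and let $\psi,\lambda>0$. For every prior $\mu$, at least one of the following holds.*

*(a) Some tree $A$ has $|A|_\mu\le\lambda^{-1}\ln(1+\Psi(\mu)/\psi)$ and $\Psi(\mu_A)\le\psi$ at every leaf.*

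*(b) Some prior $\nu$, supported within the support of $\mu$, has $\Psi(\nu)>\psi$ and*
$$\Psi(\nu)-\mathbb E\Psi(\nu_A)\le2\lambda\,\Psi(\nu)\,|A|_\nu\quad\text{for every tree }A.\tag{4}$$

*Proof.* Choose a tree $A^*$ that minimizes
$$\mathbb E\ln\big(\Psi(\mu_{A^*})+\psi\big)+\lambda|A^*|_\mu.$$
Comparison with the empty tree gives the cost bound in (a). So if (a) fails, some leaf of $A^*$ has a posterior $\nu$ with $\Psi(\nu)>\psi$.

Attaching a tree $A$ at this leaf, and skipping repeated queries, cannot decrease the objective. By Jensen's inequality,
$$\ln(\Psi(\nu)+\psi)\le\ln(\mathbb E\Psi(\nu_A)+\psi)+\lambda|A|_\nu.$$
Thus $\mathbb E\Psi(\nu_A)+\psi\ge(\Psi(\nu)+\psi)(1-\lambda|A|_\nu)$. Since $\psi<\Psi(\nu)$, inequality (4) follows. $\square$

A *family* consists of probability weights $w_i$ and pairs of priors $\nu_i^+,\nu_i^-$. It is *$\kappa$-hidden in $\nu$* if, for each sign $s$ and every tree $A$,
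$$\sum_iw_i\,\mathrm{KL}\big(A[\nu]\,\big\|\,A[\nu_i^s]\big)\le\kappa|A|_\nu.$$
It has *edge at least $\theta$* if for every $i$ some expert $h$ satisfies
$$\mathbb E_{\nu_i^+}f(h)-\mathbb E_{\nu_i^-}f(h)\ge\theta.$$

A family defines environments with i.i.d. rounds. In each round, draw a fair sign $\tau$, which selects one of two outcomes $y^+,y^-$. In the *null environment*, draw the advice from $\nu$. In *environment $(i,s)$*, draw it from $\nu_i^{s\tau}$.

The player's *view* consists of its internal randomness, the outcomes, and the answers to its queries. Let $\mathrm{TV}_{i,s}$ be the total variation distance between the laws of the view in the null environment and in environment $(i,s)$.

**Lemma 10.** *(a) Suppose that the family is $\kappa$-hidden and that the player makes at most $B$ queries in expectation in the null environment. Then $\sum_iw_i\mathrm{TV}_{i,s}\le\sqrt{\kappa B/2}$ for each $s$.*

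*(b) Under the assumptions of Theorem 2, a $\frac1{8B}$-hidden family with edge at least $\theta>0$ must have $\theta\le8\varepsilon$.*

*Proof.* (a) Given the internal randomness, the earlier rounds and the current sign $\tau_t$, the queries of round $t$ form a tree $A_t$. The signs have the same law in all environments. By the chain rule, the divergence from the null view to the view in environment $(i,s)$ is
$$\mathbb E_{\rm null}\sum_t\mathrm{KL}\big(A_t[\nu]\,\big\|\,A_t[\nu_i^{s\tau_t}]\big).$$
The null law does not depend on $i$. The $w$-average of this expression is therefore at most $\kappa\,\mathbb E_{\rm null}\sum_t|A_t|_\nu\le\kappa B$. Now apply Pinsker's and Jensen's inequalities.

(b) Take $y^+=0$ and $y^-=1$. In environment $(i,s)$, the expected loss of expert $h$ minus that of expert 1 is $s\,u_i(h)$, where
$$u_i(h)=\tfrac12\big(\mathbb E_{\nu_i^+}f(h)-\mathbb E_{\nu_i^-}f(h)\big).$$
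Since $u_i(1)=0$, we have $\max u_i-\min u_i\ge\theta/2$. Define a function of the view by
$$Z_i=\frac1T\sum_t\frac{u_i(H_t)-\min u_i}{\max u_i-\min u_i}\in[0,1].$$

The expert $H_t$ is chosen before round $t$ is drawn. Hence the expected regret is at least $\frac{\theta T}2\mathbb E_{i,+}Z_i$ in environment $(i,+)$, and at least $\frac{\theta T}2\mathbb E_{i,-}(1-Z_i)$ in environment $(i,-)$. Adding these gives
$$2\varepsilon\ge\tfrac\theta2\,(1-\mathrm{TV}_{i,+}-\mathrm{TV}_{i,-}).$$
By (a), each distance has average at most $1/4$. Thus $2\varepsilon\ge\theta/4$. $\square$

Recovery in the maximum norm must resolve even events that are very rare under the prior. The next lemma uses a potential suited to such events. Its exponent $1/4$ makes slow progress imply that two conditional laws are each close to the unconditional one.

**Lemma 11.** *Let $(U_i^+,U_i^-)$, $i=1,\dots,m$, be pairs of disjoint subsets of $\mathcal C$. For every prior $\mu$ and every $\lambda>0$, at least one of the following holds.*

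*(a) There is a tree $A$ with $|A|_\mu\le\lambda^{-1}\ln(1+16m)$ in which every leaf has a* core*: a set of vectors reaching the leaf, of posterior probability at least $15/16$, that meets at most one set of each pair.*

*(b) There are a prior $\nu$ and weights $w_i$ such that, for every $a\in(0,1)$, the family*
$$\nu_i^\pm=(1-a)\nu+a\,\nu(\cdot\mid U_i^\pm),$$
*indexed by the $i$ with $w_i>0$, is $\frac{8\lambda a}{1-a}$-hidden in $\nu$.*

*Proof.* Apply Lemma 9 with $\psi=1/16$ and
$$\Psi=\sum_i\Psi_i\le m,\qquad\Psi_i(\nu)=\big(\nu(U_i^+)\,\nu(U_i^-)\big)^{1/4}.$$
In the first case of that lemma, delete at each leaf the less probable set of every pair. The deleted probability is at most $\sum_i\Psi_i\le1/16$, and what remains is a core.

In the second case, put $w_i=\Psi_i(\nu)/\Psi(\nu)$. Fix a tree $A$, and write $P=A[\nu]$ and $P_i^\pm=A[\nu(\cdot\mid U_i^\pm)]$. Let $\mathsf H^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. By Bayes' rule and the inequality of arithmetic and geometric means,
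$$\frac{\mathbb E\Psi_i(\nu_A)}{\Psi_i(\nu)}=\sum_zP(z)^{1/2}\big(P_i^+(z)P_i^-(z)\big)^{1/4}\le1-\frac{\mathsf H^2(P,P_i^+)+\mathsf H^2(P,P_i^-)}4.$$
Terms with $\Psi_i(\nu)=0$ remain zero at every leaf. So (4) gives
$$\sum_iw_i\big(\mathsf H^2(P,P_i^+)+\mathsf H^2(P,P_i^-)\big)\le8\lambda|A|_\nu.\tag{5}$$

It remains to pass to KL divergence. Let $P'\ll P$, $r=P'/P$ and $x=a(r-1)$. Then
$$x-\ln(1+x)\le\frac{x^2}{1+x}=(\sqrt r-1)^2\,\frac{a^2(\sqrt r+1)^2}{1-a+ar}\le\frac a{1-a}(\sqrt r-1)^2.$$
The last step is the Cauchy–Schwarz inequality $(\sqrt r+1)^2\le(ar+1-a)(\frac1a+\frac1{1-a})$. Since $\mathbb E_Px=0$, we get
$$\mathrm{KL}\big(P\,\|\,(1-a)P+aP'\big)\le\frac a{1-a}\mathsf H^2(P,P').$$
Together with (5), this proves (b). $\square$

### 3.3. Proof of Theorem 2

**First step: two elementary bounds.** Repeat one advice vector with $|f(h)|=\Delta$, and let the outcomes be fair coins. The player's expected loss is $T/2$. By Khintchine's inequality, the better of experts $1$ and $h$ has expected loss at most $T/2-\Delta\sqrt{T/8}$. This proves the last claim.

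If $D=0$, all recovery errors vanish, so assume $D>0$. Take two vectors whose relative advice differs by $D$ in some coordinate, and let $\nu$ be uniform on them. Let $\nu^\pm$ give probability $(1\pm\beta)/2$ to the one with the larger coordinate, where $\beta=(8B)^{-1/2}$.

We have $\mathrm{KL}(\nu\|\nu^\pm)=-\frac12\ln(1-\beta^2)\le\beta^2$, and every non-empty tree has $|A|_\nu\ge1$. So this family is $\frac1{8B}$-hidden and has edge at least $\beta D$. Lemma 10(b) gives
$$D\le23\,\varepsilon\sqrt B.\tag{6}$$
In particular, $\varepsilon>0$.

Now fix $n\le\min\{B,N\}$, a distribution $q$ and a prior $\mu$. We construct deterministic recovery procedures that succeed with probability at least $3/4$ under $\mu$. As $\mu$ is arbitrary and $\mathcal C$ is finite, von Neumann's minimax theorem then provides randomized procedures that do so for every $\xi$.

**Second step: recovery in the maximum norm.** Put
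$$\gamma=2^{16}L\varepsilon B/n.$$
For each expert $h$ and integer $z$, form the pair
$$U^-=\{\xi:f(h)\le z\gamma\},\qquad U^+=\{\xi:f(h)\ge(z+1)\gamma\},$$
and keep it if both sets are non-empty. By (6), $D/\gamma\le N$. So there are $m\le N^2$ pairs, and $\ln(1+16m)\le3L$.

Apply Lemma 11 with $\lambda=48L/n$. Suppose that (b) holds, and take $a=n/(6144LB)\le1/2$. Since $16\lambda a=1/(8B)$, the family is $\frac1{8B}$-hidden. Its edge is at least $a\gamma>10\varepsilon$, which contradicts Lemma 10(b).

Thus there is a tree $A_1$ with $|A_1|_\mu\le n/16$ and a core at every leaf. On a core, each $f(h)$ varies by at most $2\gamma$, since otherwise the core would meet both sets of some pair.

Run $A_1$, aborting before an $n$-th query, and output the relative advice of any member of the core. By Markov's inequality, the error is at most $2\gamma$ with probability at least $7/8$. Hence $e_\infty(n)\le2\gamma$.

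**Third step: reducing the variance within a core.** Let $\mu'$ be $\mu$ conditioned on one core. Apply Lemma 9 to $\mu'$ with
$$\Psi(\nu)=\sum_hq(h)\operatorname{Var}_\nu f(h),\qquad\psi=64\varepsilon\gamma=2^{22}L\varepsilon^2B/n,\qquad\lambda=16L/n.$$

Suppose that case (b) holds for a prior $\nu$. Write $V=\Psi(\nu)>\psi$ and $v_h=\operatorname{Var}_\nu f(h)$. The experts with $v_h\ge V/2$ contribute at least $V/2$ to $V$. Give these experts weights $w_h\propto q(h)v_h$, so that $w_h\le2q(h)v_h/V$. With $\theta=9\varepsilon$, define for these experts
$$\varphi_h(\xi)=\frac{\theta\,(f(h)-\mathbb E_\nu f(h))}{2v_h},\qquad\nu_h^\pm(\xi)=\nu(\xi)\big(1\pm\varphi_h(\xi)\big).$$
Because $\nu$ is supported on a core, $|\varphi_h|\le2\theta\gamma/V<1/2$ on its support. So the $\nu_h^\pm$ are priors, and the family has edge at least $\theta$.

For a tree $A$, let $\delta_h=v_h-\mathbb E\operatorname{Var}_{\nu_A}f(h)\ge0$. Using $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, and then the law of total variance,
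$$\mathrm{KL}\big(A[\nu]\,\|\,A[\nu_h^\pm]\big)\le\mathbb E\big(\mathbb E_{\nu_A}\varphi_h\big)^2=\frac{\theta^2\delta_h}{4v_h^2}.$$
By (4), the $w$-average of the right side is at most
$$\frac{\theta^2}{V^2}\sum_hq(h)\delta_h\le\frac{2\lambda\theta^2}V|A|_\nu\le\frac{2592}{2^{22}B}|A|_\nu.$$
The family is therefore $\frac1{8B}$-hidden, again contradicting Lemma 10(b).

So case (a) holds. By (6), $\Psi(\mu')\le D^2/4\le N\psi$. We obtain a tree with expected cost at most $\lambda^{-1}\ln(1+N)\le n/16$ under $\mu'$, all of whose leaves have $\Psi\le\psi$.

**Fourth step: recovery in mean square.** Run $A_1$, then run the tree of the third step for the core of the leaf reached, and output the posterior mean of $f$ under $\mu'$. Abort before an $n$-th query. There are three ways to fail:

- The vector lies outside the core. This has probability at most $1/16$.
- It lies in the core and the procedure aborts. This has probability at most $1/8$.
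- It lies in the core and the squared $\|\cdot\|_q$-error exceeds $16\psi$. This has probability at most $1/16$.

The last two bounds follow from Markov's inequality. The total is $1/4$, so
$$e_2(n)\le4\sqrt\psi=2^{13}\varepsilon\sqrt{LB/n}.\qquad\square$$

### 3.4. Proofs of Corollary 3, Theorem 4 and Corollary 5

The binary statements use the following lemma, proved in Appendix B.

**Lemma 12.** *If $\mathcal C\subseteq\{0,1\}^N$ and $|\mathcal C|\ge3$, then $\Delta=1$ and, for $B\ge1$,*
$$\Phi(B)=\Theta\big(\min\{1,\ \sqrt{d/B}+Q/B\}\big).$$

*Proof of Corollary 3.* Spend $T$ queries on the experts $H_t$ and run Algorithm 1 with $B=(M-1)T$. By (1), $\Phi((M-1)T)\le2\Phi(MT)$. The lower bound is Theorem 2 with $B=MT$. Lemma 12 gives the binary case. $\square$

*Proof of Theorem 4.* For the upper bound, use Theorem 1 with the minimizing $B$. If it is $0$, use Algorithm 1 with budget $1$, which makes no queries.

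For the lower bound, suppose that a player has $R_T^c\le r$ on every sequence. In a null environment its expected regret is non-negative, so it makes at most $r/c$ queries in expectation. Theorem 2 with $B=\max\{1,\lceil r/c\rceil\}$ gives $T\Phi(B)=O(Lr)$ and $\Delta\sqrt T=O(r)$. If $r\ge c$, then $cB\le2r$. If $r<c$, then $B=1$, and we use the term $B=0$ of the minimum.

For binary advice, substitute Lemma 12. For every $B\ge1$,
$$T\sqrt{d/B}+cB\ge(cd)^{1/3}T^{2/3},\qquad TQ/B+cB\ge\sqrt{cQT}.$$
The stated rate is attained, up to a constant, by the better of $B=0$ and $B=\lceil(T\sqrt d/c)^{2/3}+\sqrt{TQ/c}\,\rceil$. $\square$

*Proof of Corollary 5.* The bound on $e_\infty$ gives $\Phi(B)\le N^{o(1)}B^{-a}$, so Corollary 3 with $M=2$ proves sufficiency. For necessity, let $n\ge M$ and $T=\lfloor n/M\rfloor\ge n/(2M)$. Theorem 2 gives
$$e_\infty(n)\le e_\infty(MT)\le N^{o(1)}T^{-a}\le N^{o(1)}n^{-a}.$$
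For $n<M$, use $e_\infty(n)\le1\le(M/n)^a$. $\square$

### 3.5. Proof of Theorem 6

Fix a prior $\mu$. For each expert $h$ and distinct $u,v\in\mathcal A$, form the pair $U^+=\{\xi:\xi(h)=u\}$ and $U^-=\{\xi:\xi(h)=v\}$. Apply Lemma 11 with $\lambda=g^3/(2^{11}K^2B)$. That lemma and Lemma 10(a) use nothing about the loss, and a player's actions are functions of its view.

Suppose that case (b) holds, and take $a=1-g/8$. Some $(u,v)$ carries total weight at least $K^{-2}$. Condition the weights on it. The resulting family is $\kappa$-hidden with
$$\kappa=64K^2\lambda/g=g^2/(32B).$$

Use the outcomes $y^+=y_u$ and $y^-=y_v$. In the null environment, the player's action is independent of the current outcome, so its expected total loss is at least $gT/2$. That loss is a function of the view with values in $[0,T]$. By Lemma 10(a), its expectation in environment $(i,+)$, averaged over $i$, is at least $gT/2-gT/8$.

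In environment $(i,+)$, the expert that defines pair $i$ has expected loss at most $(1-a)T=gT/8$. The average regret is therefore at least $gT/4$, a contradiction.

So case (a) holds. Each core is a single vector, because any two distinct vectors are separated by a pair. Stop the tree after $8\lambda^{-1}\ln(1+16NK^2)$ queries. It then fails with probability at most $1/16+1/8$, and the minimax theorem gives the bound on $Q$.

For the converse, assume $Q\ge1$, since otherwise $|\mathcal C|=1$. A tree of depth $Q$ identifies at most $K^Q$ vectors, so $|\mathcal C|\le\frac43K^Q$. By Hoeffding's inequality, the majority answer of more than $8\ln|\mathcal C|$ independent runs is wrong with probability less than $1/|\mathcal C|$. Some fixed choice of the randomness is thus correct for every $\xi$, and it uses $O(Q^2\ln K)$ queries. $\square$

## 4. Discussion

For every finite advice class under the absolute loss, we determined the minimax regret with an average query budget and with paid observations, up to factors polylogarithmic in $N$. Structure in the experts helps to the extent that it allows their advice to be recovered. All our lower bounds use i.i.d. rounds, so in these games an adversary is stronger than a stochastic environment by at most the same factors.

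Several questions remain open. The gap between our bounds is $O(L^5)$, and we have not optimized it. Under a fixed per-round cap, Theorem 6 identifies when sub-polynomial advice suffices, but it does not give the rate. We also do not determine the rate for curved losses, for players that combine real-valued advice, or for players that must submit a round's queries in one batch. Finally, Algorithm 1 knows $\mathcal C$, maintains $N$ weights and calls optimal recovery procedures. Finding the classes for which it can be made computationally efficient would bring the result closer to the original motivation of expensive experts.

## A. Proof of Lemma 8

**First step: one estimate that is accurate in both norms.** Fix $1\le j\le L$ and $n=2^j$. Run the optimal recovery procedure for $\|\cdot\|_\infty$ independently $k$ times, and let $u$ be the coordinatewise median of the outputs.

Run the optimal procedure for $\|\cdot\|_q$ independently $k$ times. Let $v$ be an output within $\|\cdot\|_q$-distance $2e_2(n)$ of more than half of these outputs, or any output if there is none.

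Put $\delta=e^{-k/8}\le e^{-4L}$. By Hoeffding's inequality, with probability at least $1-2\delta$ more than half of the runs in each group succeed. In that event, $\|u-f\|_\infty\le e_\infty(n)$ and $\|v-f\|_q\le3e_2(n)$.

Define $F_j(h)$ by clipping $v(h)$ first to $[u(h)-e_\infty(n),\,u(h)+e_\infty(n)]$, and then to the smallest interval containing the range of $f(h)$ over $\mathcal C$. Clipping to an interval that contains $f(h)$ cannot increase the error. So with probability at least $1-2\delta$,
$$\|F_j-f\|_\infty\le2e_\infty(2^j),\qquad\|F_j-f\|_q\le3e_2(2^j).\tag{7}$$
By (2), the vector $F_0$ always satisfies (7).

**Second step: the corrections.** For $1\le j\le L$, compute $F_j$ and $F_{j-1}$. This takes at most $2k(2^j+2^{j-1})=m_j$ queries. Set $G_j=F_j-F_{j-1}$ if
$$\|F_j-F_{j-1}\|_\infty\le4e_\infty(2^{j-1})\quad\text{and}\quad\|F_j-F_{j-1}\|_q\le6e_2(2^{j-1}),$$
and set $G_j=0$ otherwise. Part (a) for these $j$ follows from (1) and the second clipping.

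By (7), the test fails with probability at most $4\delta$. Hence $\mathbb EG_j$ is within $4\delta D$ of $\mathbb EF_j-\mathbb EF_{j-1}$ in the maximum norm. Also, $\|\mathbb EF_j-f\|_\infty\le2e_\infty(2^j)+2\delta D$. Telescoping gives, for $0\le j\le L$,
$$\|r_j\|_\infty\le2e_\infty(2^j)+(4L+2)\delta D\le2e_\infty(2^j)+2^{-L}e_\infty(1).$$

**Third step: removing the remaining bias.** The procedure $G_{L+1}$ reads all $N\le m_{L+1}$ coordinates and outputs $r_L$, which is determined by $\xi$ and $q$. Then $r_{L+1}=0$. Since $2^L>N$, we have $e_\infty(2^L)=0$, and so
$$\|G_{L+1}\|_\infty\le2^{-L}e_\infty(1)=2^{-L}e_2(1)\le2^{-L}\sqrt B\,\Phi.$$
This gives part (a) for $j=L+1$. $\square$

## B. Proof of Lemma 12

Since $|\mathcal C|\ge3$, we have $\Delta=1$, $D\in\{1,2\}$, $d\ge1$ and $Q\ge2$. All recovery errors are at most $1$.

**Maximum norm.** We have $e_\infty(n)=0$ for $n>Q$. For $n<Q$ we have $e_\infty(n)\ge1/2$. Otherwise, rounding the output and querying $\xi(1)$ would identify $\xi$ with $n$ queries. Thus
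$$\max_{n\le B}\tfrac nB\,e_\infty(n)=\Theta(\min\{1,Q/B\}).$$

**Mean square, upper bound.** We use the one-inclusion algorithm of Haussler et al. (1994). Given the labels of $m$ i.i.d. points from any distribution, with a target in a class of VC dimension $d$, it produces a predictor whose expected error probability is at most $2d/(m+1)$.

For $n\ge2$, apply it to $n-2$ experts drawn from $q$, and also query $\xi(1)$. Markov's inequality gives $e_2(n)^2\le16d/n$. This bound also holds for $n=1$.

**Mean square, lower bound.** Suppose that $d\ge3$ and $n\le d/2$. Let $q$ be uniform on $d$ shattered experts, and draw $\xi$ uniformly from $2^d$ vectors that realize all patterns on them.

A deterministic recovery procedure, followed by a query to $\xi(1)$, has at most $2^n$ leaves. If its error is at most $1/8$, then rounding $\hat f+\xi(1)\mathbf 1$ recovers the pattern up to $d/16$ mistakes. A Hamming ball of that radius contains at most $2^{0.34d}$ patterns. The success probability is therefore at most $2^{n-0.66d}<3/4$, and the same bound holds for randomized procedures by averaging.

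Hence $e_2(n)\ge1/8$. For $d\le2$, use $e_2(1)\ge1/2$ instead. In both cases,
$$\max_{n\le B}\sqrt{n/B}\;e_2(n)=\Theta\big(\min\{1,\sqrt{d/B}\}\big).\qquad\square$$

## C. A Fixed Cap on Each Round

**Proposition 13.** *For all integers $M\ge2$ and $b\ge1$, there is a binary class with $N=2^b+(M+1)b$ and $d,Q\le(M+1)b$ that has the following property. Every player that queries at most $M$ experts on each round, including $H_t$, has worst-case regret at least $T/4$ whenever $T\le2^b/(8M)$.*

By Corollary 3, an average budget of $M$ gives regret $\sqrt T\,\mathrm{polylog}\,N$ on this class.

*Proof.* There are $b$ groups of $M+1$ *share* experts, whose advice is arbitrary. The parities of the groups form an address in $\{0,1\}^b$. For each address there is one further expert, which predicts 1 exactly when that address occurs. The shares determine the whole vector, so $d,Q\le(M+1)b$.

Choose distinct addresses $h_0,h_1$ uniformly at random. On each round, draw a fair outcome $y_t$ and uniform shares with address $h_{y_t}$. The expert for $h_1$ has zero loss.

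Compare this with an environment in which the shares are uniform and independent of the outcome, and all address experts predict 0. There the player's expected loss is $T/2$. Any $M$ shares, even adaptively chosen, are independent fair bits in both environments. The two views can therefore be coupled to agree until the expert for $h_0$ or $h_1$ is queried, which has probability at most $2MT/2^b\le1/4$.

Since $H_t$ is queried, the player's loss is a function of its view. Its expected loss in the first environment is thus at least $T/4$. $\square$
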